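# A Sharp Deviation Bound for Autoregressive Processes, Uniform over the Stability Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far a fixed linear combination of the least squares coefficients of a stationary Gaussian AR($n$) process can be from its true value after $N$ samples. Using time reversal and the Brascamp–Lieb inequality, we prove a concentration bound for the inverse of the sample covariance matrix that needs no stability margin. It follows that, once $N\gtrsim n\log(2n/\delta)$, the error equals with probability $1-\delta$ a Gaussian variable with exactly the asymptotic variance, plus a remainder of order $(n+\log(1/\delta))/N$. The process enters the remainder only through the $\ell_1$ norm of its coefficients, so the poles may be repeated and arbitrarily close to the unit circle. We show by examples that both parts of the remainder are necessary, and we discuss what remains open.

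## 1. Introduction

Autoregressive (AR) models are a basic tool of time series analysis, signal processing and system identification, and they are usually fitted by least squares. For a fixed stable process, the error of this estimator is asymptotically Gaussian (Mann and Wald, 1943). Everyday confidence intervals rest on that limit, which does not say how many samples it takes to become accurate.

Finite-sample theory addresses this question. For AR($n$) processes, González and Rojas (2019b) bounded the deviation of any fixed linear combination of the estimated coefficients. Their argument first shows that the sample covariance matrix is close to its mean. This takes arbitrarily long as a pole approaches the unit circle, and the resulting radius exceeds the Gaussian one by a factor that grows with $n$.

We show that neither loss is intrinsic. Our main results are the following:

- We prove a concentration bound for the inverse of the sample covariance matrix. It holds for every stable AR($n$) process after $O(n\log(2n/\delta))$ samples, even when the matrix itself is far from its mean.
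- From this bound, we couple the error in any fixed direction to its Gaussian limit with a remainder of order $1/N$. This gives a deviation inequality with the exact asymptotic variance and no mixing time, condition number or $\log N$ factor.
- We show that the dependence of the remainder on $n$, $\delta$ and $N$ cannot be improved in general, and that the inequality requires a sample size of order at least $n\log(1/\delta)$.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the problem and a preliminary inequality. The main theorems are stated and proved in Section 5, apart from a key lemma, which is proved in Section 6. Section 7 concludes. The remaining proofs are in the Appendix.

## 2. Relation to prior work

For AR(1) processes, large deviations and exponential inequalities were obtained by Bercu et al. (1997), Bercu and Touati (2008), and González and Rojas (2019a). Goldenshluger and Zeevi (2001) gave risk bounds for higher-order fits when the coefficients decay exponentially. Poles on or near the unit circle have been studied asymptotically, at fixed order, by Chan and Wei (1988), Mikusheva (2007), and Badreau and Proïa (2022).

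The closest result is Theorem 6 of González and Rojas (2019b). In the notation of Section 4, where $T=N-n$ and $v_w$ is the asymptotic variance, its radius at failure probability $\delta$ is at least
$$\sqrt{v_w\,(2n\log 2+4\log(2/\delta))/T}.$$
Its failure probability is never below $\exp(-\sqrt N)$, nor below $\exp(-T\sigma^2/(24n\,\mathbb E y_1^2))$. For each fixed $N$, it therefore becomes vacuous near the boundary of the stability region. Our radius is $\sqrt{2v_w\log(2/\delta)/T}$ plus a term of order $1/T$. Our failure probability decays exponentially in $T$, uniformly over that region.

For linear systems, Simchowitz et al. (2018) and Sarkar and Rakhlin (2019) bound the norm of the error without mixing. Versions for autoregressions are given by Ziemann (2022) and Ziemann et al. (2023). These bounds carry the dimension and system-dependent logarithms in the leading term. Jedra and Proutiere (2020) remove the logarithms for stable systems, after a burn-in time that depends on the stability margin. Zhou and Tu (2026) match the asymptotic mean squared Frobenius error up to a constant, for nonsingular state noise. Like them, we split the error into a martingale and a second-order term. They control the latter through concentration of the sample covariance matrix, which is unavailable in our setting. To our knowledge, no earlier bound for AR($n$) processes combines the exact directional variance with a $1/N$ remainder that is uniform in the poles.

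Several of our tools are borrowed. Lemma 4 is the formula of Gohberg and Semencul (1972), written in terms of innovations. Lemma 3 uses a standard argument for random Toeplitz matrices (see Meckes, 2007). Section 6 uses the method of mixtures (de la Peña et al., 2009; Abbasi-Yadkori et al., 2011), Szegő-type determinant bounds, and the Takenaka–Malmquist basis (see Ninness and Gustafsson, 1997). The Gaussian coupling follows the martingale embedding idea of Eldan et al. (2020).

## 3. Notation

The letter $C$ denotes a positive universal constant that may change from line to line. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. We write $\|u\|_V^2=u^\top Vu$. For sequences $x,x'$ and a finite set $\mathcal A\subset\mathbb Z$, we put $\langle x,x'\rangle_{\mathcal A}=\sum_{t\in\mathcal A}x_tx'_t$ and $\|x\|_{\mathcal A}^2=\langle x,x\rangle_{\mathcal A}$.

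The symbol $z$ is both a complex variable and the delay operator, $(zx)_t=x_{t-1}$. For a polynomial $f$, the part of degree less than $k$ is $f_{<k}$, and $f_{\le k}$, $f_{>k}$, $f_{\ge k}$ are defined likewise. An integral without a domain is an average over the unit circle.

## 4. Problem formulation and preliminary result

Let $\{y_t\}_{t\in\mathbb Z}$ be the stationary solution of
$$y_t=Y_{t-1}^\top\theta^0+e_t,\qquad Y_{t-1}=[y_{t-1}\ \cdots\ y_{t-n}]^\top,\tag{1}$$
where the $e_t$ are i.i.d. $\mathcal N(0,\sigma^2)$. Our only assumption on $\theta^0=[\theta_1\ \cdots\ \theta_n]^\top$ is stability:
$$a(z)=\sum_{i=0}^na_iz^i:=1-\sum_{i=1}^n\theta_iz^i=\prod_{j=1}^n(1-\lambda_jz),\qquad|\lambda_j|<1.$$

Put $T=N-n\ge n$, $Y=[Y_n\ \cdots\ Y_{N-1}]^\top$ and $E=[e_{n+1}\ \cdots\ e_N]^\top$. The least squares estimator based on $y_1,\dots,y_N$ satisfies $\hat\theta_N-\theta^0=(Y^\top Y)^{-1}Y^\top E$. For $w\in\mathbb R^n\setminus\{0\}$ and $\delta\in(0,1)$, define
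$$\Gamma=\sigma^{-2}\,\mathbb E\,Y_tY_t^\top,\qquad v_w=w^\top\Gamma^{-1}w,\qquad M=1+\|\theta^0\|_1,\qquad D=n\log(2M)+\log(2/\delta).$$
Stability implies $M\le2^n$. The limit law of $\sqrt T\,w^\top(\hat\theta_N-\theta^0)$ is $\mathcal N(0,v_w)$, and we seek a finite-sample form of this fact.

The usual self-normalized inequality needs a deterministic matrix comparable to $Y^\top Y$. We avoid this by means of the following result.

**Proposition 1** (Brascamp and Lieb, 1976; Ball, 1989). *Let finitely many unit vectors $x_i\in\mathbb R^n$ and weights $c_i>0$ satisfy $\sum_ic_ix_ix_i^\top=I$. For integrable $F_i:\mathbb R\to[0,\infty)$,*
$$\int_{\mathbb R^n}\prod_iF_i(\beta^\top x_i)^{c_i}\,d\beta\le\prod_i\Big(\int_{\mathbb R}F_i\Big)^{c_i}.$$

We need one consequence. If a random vector $\rho$ satisfies $\mathbb E\rho\rho^\top=I$ and $\|\rho\|_2^2\le s/2$, then
$$\int_{\mathbb R^n}\exp\big(-s\,\mathbb E\log(1+(\beta^\top\rho)^2)\big)\,d\beta\le(\pi^2/s)^{n/2}.\tag{2}$$

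To see this, suppose first that $\rho$ has finitely many values and that $\|\rho\|_2^2\le s$. For each nonzero value $\rho_i$, of probability $p_i$, take $x_i=\rho_i/\|\rho_i\|_2$, $c_i=p_i\|\rho_i\|_2^2$ and
$$F_i(x)=(1+\|\rho_i\|_2^2x^2)^{-s/\|\rho_i\|_2^2}\le(1+sx^2)^{-1},$$
where the bound is Bernoulli's inequality. Since $\sum_ic_i=n$, Proposition 1 gives (2). In general, approximate $\rho$ uniformly by finitely valued vectors $\rho'$, replace $\rho'$ by $(\mathbb E\rho'\rho'^\top)^{-1/2}\rho'$, and apply Fatou's lemma.

## 5. Main results

We first treat the sample covariance matrix in Theorem 2, and then derive the deviation bound in Theorem 6. Both statements are scale invariant, so we take $\sigma=1$ in all lemmas and proofs.

**Theorem 2.** *Consider the process (1), and let $V=\sigma^{-2}Y^\top Y$. If $T\ge Cn\log(2n/\delta)$, then with probability at least $1-\delta$ we have $V\succ0$,*
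$$\|(\Gamma^{-1}V-TI)u\|_\infty\le CM\sqrt D\,\|u\|_V\quad\text{for all }u\in\mathbb R^n,\tag{3}$$
*and $\|\hat\theta_N-\theta^0\|_V\le C\sqrt D$. On the same event, for all $w$,*
$$\Big|\sqrt{w^\top V^{-1}w}-\sqrt{v_w/T}\Big|\le\frac{CM\|w\|_1\sqrt D}{T}.\tag{4}$$

**Proof.** Let $\tilde e=a(z^{-1})y$ be the backward innovations. A scalar stationary Gaussian process has the same law as its time reversal. Hence $\tilde e$ is Gaussian white noise of unit variance, and $\tilde e_s$ is independent of $\{y_t:t>s\}$.

Identify $u\in\mathbb R^n$ with the polynomial $\sum_{l=1}^nu_lz^l$, and put
$$\mathcal I=\{n+1,\dots,N\},\qquad\mathcal J=\{2n+1,\dots,N\},\qquad\mathcal B=\{n+1,\dots,N+n\}\setminus\mathcal J.$$
Then $\|u\|_V=\|uy\|_{\mathcal I}$ and $|\mathcal B|=2n$. Consider the events
$$\mathcal E_1=\big\{\tfrac T2\|u\|_2^2\le\|ue\|_{\mathcal J}^2\le2T\|u\|_2^2\ \text{ for all }u\big\},$$
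$$\mathcal E_2=\big\{\|z^ke\|_{\mathcal B}^2\le CD\ \text{ and }\ \big|\|z^ke\|_{\mathcal J}^2-T\big|\le C\sqrt{TD}\ \text{ for }1\le k\le n\big\}.$$
Let $\mathcal E_3$ be the event that, for all $u$ and $1\le k\le n$,
$$\begin{aligned}
&\text{(a)}\quad|\langle e,uy\rangle_{\mathcal I}|\le C\sqrt D\,\|uy\|_{\mathcal I},\\
&\text{(b)}\quad|\langle z^ke,z^kuy\rangle_{\mathcal J}|\le C\sqrt D\,\|z^kuy\|_{\mathcal J},\\
&\text{(c)}\quad|\langle z^{n+k}\tilde e,uy\rangle_{\mathcal I}|\le C\sqrt D\,\|uy\|_{\mathcal I},\\
&\text{(d)}\quad|\langle z^ke,u_{<k}e\rangle_{\mathcal J}|\le C\sqrt D\,\|u_{<k}e\|_{\mathcal J}.
\end{aligned}$$

We use three lemmas. The first two are proved in Appendix A, and the third in Section 6.

**Lemma 3.** *Let $x$ be a centered stationary Gaussian sequence whose covariance matrices are all $\preceq KI$. Let $m\ge n$, $X_t=[x_{t-1}\ \cdots\ x_{t-n}]^\top$ and $R=\sum_{t=1}^mX_tX_t^\top$. With probability at least $1-\delta$,*
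$$\|R-\mathbb ER\|\le CK\big(\sqrt{mn\log(2n/\delta)}+n\log(2n/\delta)\big).$$

**Lemma 4.** *For $1\le k\le n$,*
$$(\Gamma^{-1}Y_{t-1})_k=\sum_{i=0}^{k-1}a_ie_{t-k+i}-\sum_{i=n-k+1}^na_i\tilde e_{t-k-i}.\tag{5}$$

**Lemma 5.** *Let $\mathcal A$ be a finite interval of integers and $j\ge0$ an integer. With the convention $0/0=0$, put $Q=\sup_{u\in\mathbb R^n}\langle z^{-j}e,uy\rangle_{\mathcal A}^2/\|uy\|_{\mathcal A}^2$. Then*
$$\mathbb E\exp(Q/64)\le(2M)^{640n}.$$

Lemma 3, applied to $e$ with $m=T-n$, gives $\mathbb P(\mathcal E_1^c)\le\delta/3$. The $\chi^2$ tail bounds contained in Fact C.1 give $\mathbb P(\mathcal E_2^c)\le\delta/3$, since $n+\log(2n/\delta)\le C\min\{T,D\}$.

Each inequality in $\mathcal E_3$ is an instance of Lemma 5:

- For (a) and (b), take $j=0$ and the intervals $\mathcal I$ and $\mathcal J-k$.
- For (c), reverse time. The regressors $y_{t-1},\dots,y_{t-n}$ are then followed by the innovations $\tilde e_{t-n-1},\tilde e_{t-n-2},\dots$, so we take $j=k-1$.
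- For (d), use the time reversal of $e$, viewed as an AR($n$) process with zero coefficients. The regressors for $e_{t-k}$ are $e_{t-k+1},\dots,e_{t-k+n}$, and $(u_{<k}e)_t$ is a linear combination of them.

Markov's inequality and a union bound over these $3n+1$ instances give $\mathbb P(\mathcal E_3^c)\le\delta/3$.

Now assume that all three events hold. Fix $u$ and $k$, and let $d=uy$. Since $ue=ad$, Young's inequality and $\mathcal E_1$ give
$$\sqrt{T/2}\,\|u\|_2\le\|ad\|_{\mathcal J}\le M\|u\|_V.\tag{6}$$
Thus $V\succ0$. By $\mathcal E_1$ again, $\|u_{<k}e\|_{\mathcal J}$ and $\|u_{\le k}e\|_{\mathcal J}$ are at most $2M\|u\|_V$.

Let $g=a_{<k}(d\,\mathbf 1_{\mathcal I})$. This sequence is supported on $\mathcal J\cup\mathcal B$, and $\|g\|_{\mathcal J\cup\mathcal B}\le M\|u\|_V$. Multiplying (5) by $d_t$ and summing over $t\in\mathcal I$ gives
$$(\Gamma^{-1}Vu)_k=\langle z^ke,g\rangle_{\mathcal J\cup\mathcal B}-\sum_{i>n-k}a_i\langle z^{k+i}\tilde e,d\rangle_{\mathcal I}.$$

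On $\mathcal J$ the indicator has no effect, so there
$$g=a_{<k}uy=u_{\le k}e+qy,\qquad q:=a_{<k}u_{>k}-a_{\ge k}u_{\le k}.$$
In particular, $\|qy\|_{\mathcal J}\le3M\|u\|_V$. The polynomial $q$ contains only the powers $z^{k+1},\dots,z^{k+n}$, so (b) applies to $qy$. We arrive at
$$\begin{aligned}
(\Gamma^{-1}Vu)_k-Tu_k={}&\langle z^ke,g\rangle_{\mathcal B}+u_k\big(\|z^ke\|_{\mathcal J}^2-T\big)+\langle z^ke,u_{<k}e\rangle_{\mathcal J}\\
&+\langle z^ke,qy\rangle_{\mathcal J}-\sum_{i>n-k}a_i\langle z^{k+i}\tilde e,d\rangle_{\mathcal I}.
\end{aligned}$$
Each of the five terms has modulus at most $CM\sqrt D\|u\|_V$. For the first two, use $\mathcal E_2$, Cauchy–Schwarz and (6). For the last three, use (d), (b) and (c), respectively. This proves (3).

For $u=\hat\theta_N-\theta^0$, the normal equations give $\|u\|_V^2=\langle e,uy\rangle_{\mathcal I}$, so (a) yields $\|u\|_V\le C\sqrt D$. Finally, (3) with $u=V^{-1}w$ gives
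$$|v_w-Tw^\top V^{-1}w|\le CM\|w\|_1\sqrt D\,\sqrt{w^\top V^{-1}w}.$$
Dividing by $T\big(\sqrt{w^\top V^{-1}w}+\sqrt{v_w/T}\big)$ proves (4). ∎

Theorem 2 does not claim that $V/T$ is close to $\Gamma$ in relative terms, which is false when a pole is within $1/T$ of the unit circle. The weaker inequality (3) suffices for our main result.

**Theorem 6.** *There are universal constants $C_0,C_1$ with the following property. Consider any stable process (1) and any $w\ne0$. On an extension of the probability space there is a variable $Z\sim\mathcal N(0,1)$ such that, for every $\delta\in(0,1)$ with $T\ge C_0n\log(2n/\delta)$,*
$$\mathbb P\Big(\big|w^\top(\hat\theta_N-\theta^0)-\sqrt{v_w/T}\,Z\big|>r_\delta\Big)\le\frac\delta2,\tag{7}$$
*where*
$$r_\delta=C_1M\|w\|_1\,\frac{n\log(2M)+\log(2/\delta)}{T}.$$
*In particular,*
$$\mathbb P\left(|w^\top(\hat\theta_N-\theta^0)|>\sqrt{\frac{2v_w\log(2/\delta)}{T}}+r_\delta\right)\le\delta.\tag{8}$$

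**Proof.** Apply Theorem 2 with $\delta/4$ in place of $\delta$, and take $u=\hat\theta_N-\theta^0$ in (3). With probability at least $1-\delta/4$,
$$\|T(\hat\theta_N-\theta^0)-\Gamma^{-1}Y^\top E\|_\infty\le CMD.\tag{9}$$

It remains to couple $S_w=w^\top\Gamma^{-1}Y^\top E$ to a Gaussian variable. As a sum of martingale differences, $S_w$ has mean $0$ and variance $Tv_w$. Put $K=2M\|w\|_1$. By (5), the vector $Y\Gamma^{-1}w$ is a linear combination of vectors with identity covariance, and the moduli of the coefficients sum to at most $K$. Its covariance is therefore $\preceq K^2I$.

We can thus write $E=G_1\zeta$ and $Y\Gamma^{-1}w=G_2\zeta$, where $\zeta\sim\mathcal N(0,I_N)$, $\|G_1\|=1$ and $\|G_2\|\le K$. After rotating $\zeta$ to diagonalize the symmetric part of $G_1^\top G_2$, we have
$$S_w=\sum_i\kappa_i(\zeta_i^2-1),\qquad|\kappa_i|\le K.$$

By adding independent Brownian bridges, realize $\zeta$ as $B(1)$ for a standard Brownian motion $B$. Itô's formula and Lévy's characterization give a scalar Brownian motion $W$ with
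$$S_w=\int_0^1\nu_s\,dW_s,\qquad\nu_s=2\Big(\sum_i\kappa_i^2B_i(s)^2\Big)^{1/2}.$$
Let $\bar\nu_s=(\mathbb E\nu_s^2)^{1/2}$. The integral $\int_0^1\bar\nu_s\,dW_s$ is centered Gaussian with the same variance as $S_w$. Denote it by $\sqrt{Tv_w}\,Z$.

Each $\nu_s$ is a $2K$-Lipschitz function of a standard Gaussian vector. By Facts C.2 and C.3 and Minkowski's inequality, for $p\ge2$,
$$\big\|S_w-\sqrt{Tv_w}\,Z\big\|_{L^p}\le C\sqrt p\,\Big(\int_0^1\|\nu_s-\bar\nu_s\|_{L^p}^2\,ds\Big)^{1/2}\le CKp.$$
Markov's inequality with $p=2+\log(4/\delta)$ shows that $|S_w-\sqrt{Tv_w}Z|\le CKD$ with probability at least $1-\delta/4$. Together with (9), this proves (7). The bound (8) follows from $\mathbb P(|Z|>x)\le\exp(-x^2/2)$. ∎

Because (7) is two-sided, it bounds deviation probabilities from below as well as from above. For fixed $n$, the remainder is at most a constant times $\|w\|_1\log(2/\delta)/T$ over the entire stability region. By (4), after increasing $C_1$, the factor $\sqrt{v_w/T}$ in (8) may be replaced by the usual standard error $\sigma\sqrt{w^\top(Y^\top Y)^{-1}w}$.

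We close with the decay rate of the bound and with its sharpness. Both results are proved in Appendix B.

**Corollary 7.** *Let $K=C_1M\|w\|_1$. For every $\varepsilon>0$,*
$$\mathbb P\Big(|w^\top(\hat\theta_N-\theta^0)|>\varepsilon+\frac{Kn\log(2M)}T\Big)\le2\exp\Big(-\frac{T\varepsilon^2}{2v_w+2K\varepsilon}\Big)+2n\exp\Big(-\frac T{C_0n}\Big).$$

**Proposition 8.**

1. *Let $y_t=\frac12y_{t-n}+e_t$, and let $w$ be the last unit vector, so that $M=3/2$ and $v_w=3/4$. If $n\to\infty$ and $T/(n\log n)\to\infty$, then*
$$\liminf\ \mathbb P\big(|w^\top(\hat\theta_N-\theta^0)|\ge n/(7T)\big)>0.$$
2. *Let $n=1$, $w=1$ and $\theta^0=1-1/T$, so that $v_w\le2/T$. For $C\le x\le T/4$,*
$$\mathbb P\big(|\hat\theta_N-\theta^0|\ge x/(2T)\big)\ge\tfrac14\exp(-2x).$$
3. *For any value of $C_1$ there is $c>0$ such that, for all large $n$, inequality (8) fails for some $\theta^0,w,T,\delta$ with $T\ge cn\log(2n/\delta)$.*

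In the first example, $n/T$ dominates the Gaussian term whenever $T=o(n^2)$. In the second, $\log(1/\delta)/T$ dominates it for small $\delta$. Hence neither part of $r_\delta$ can be replaced by a term of smaller order.

## 6. Proof of Lemma 5

We first prove the bound for filters whose memory is short compared with the window. We then reduce the general case to this one by moving the poles inward.

By stationarity, take $\mathcal A=\{1,\dots,m\}$. Put $\mathbf e=[e_1\ \cdots\ e_m]^\top$ and $\eta=[e_{1+j}\ \cdots\ e_{m+j}]^\top$. In this section, $v\in\mathbb R^m$ is identified with the polynomial $\sum_tv_tz^{t-1}$.

For a real power series $f$ that is analytic on the closed unit disk, let $L_f$ be the $m\times m$ lower triangular Toeplitz matrix with first column $f_0,\dots,f_{m-1}$. Then
$$L_fL_g=L_{fg},\qquad\det L_f=f(0)^m,\qquad\max\{\|L_fv\|_2^2,\|L_f^\top v\|_2^2\}\le\int|f|^2|v|^2.\tag{10}$$

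For a real polynomial $b=\prod_{k=1}^n(1-\mu_kz)$ with all $|\mu_k|<1$, define
$$p(\zeta)=\frac{1-|\zeta|^2}{|1-\zeta|^2},\qquad\tau_b(z)=\sum_{k=1}^np(\mu_kz),\qquad\mathcal F_b=\{q/b:\ q\in\mathbb R[z],\ \deg q<n\}.$$
Let $\mathcal H_b\subset\mathbb R^m$ consist of the first $m$ Taylor coefficients of the elements of $\mathcal F_b$. Let $P_b$ be the orthogonal projection onto
$$\mathcal K_b=\mathcal H_b+\{L_{zf}\mathbf e:f\in\mathcal F_b\}.$$

For $1\le k\le n$, the regressor $x=(y_{t-k})_{t=1}^m$ has the property that $L_ax-L_{z^k}\mathbf e$ vanishes outside the first $n$ coordinates. Hence $x\in\mathcal K_a$, and
$$Q\le\|P_a\eta\|_2^2.\tag{11}$$
The right side does not involve the initial state of the process.

**Lemma 9.** *If $\tau_b\le m/20$ on the unit circle, then $\mathbb E\exp(\|P_b\eta\|_2^2/16)\le\exp(n)$.*

**Proof.** *Step 1: the space $\mathcal H_b$.* Write $\|f\|^2=\int|f|^2$. The Takenaka–Malmquist functions
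$$\frac{\sqrt{1-|\mu_k|^2}}{1-\mu_kz}\prod_{l<k}\frac{z-\bar\mu_l}{1-\mu_lz},\qquad1\le k\le n,$$
form an orthonormal basis of the complex span of $\mathcal F_b$. Their squared moduli sum to $\tau_b$ on the circle, and this sum does not depend on the orthonormal basis. Fix a real orthonormal basis $\phi=(\phi_1,\dots,\phi_n)$. Then $\sum_k|\phi_k|^2\le m/20$, and $|f|^2\le(m/20)\|f\|^2$ on the circle for every $f$ in the complex span.

This span is invariant under $Rf=(f-f(0))/z$. By Bessel's inequality,
$$\sum_{l\ge0}\|R^lf\|^2=\sum_{l\ge0}\sum_k\Big|\int f\,\overline{z^l\phi_k}\Big|^2\le\int|f|^2\tau_b\le\frac m{20}\|f\|^2.$$
The terms on the left are nonincreasing, so $\|R^mf\|^2\le\|f\|^2/20$. The truncation $\tilde f=f-z^mR^mf$ therefore satisfies
$$\|\tilde f\|^2\ge\tfrac{19}{20}\|f\|^2,\qquad|\tilde f|^2\le\tfrac m{20}(1+20^{-1/2})^2\|f\|^2\le\tfrac m{10}\|\tilde f\|^2.$$

Thus $\dim\mathcal H_b=n$, and the squared moduli of an orthonormal basis of $\mathcal H_b$ sum to at most $m/10$ on the circle. For an orthonormal basis of $\mathbb R^m$, the corresponding sum equals $m$. So every orthonormal basis $\{v_i\}$ of $\mathcal H_b^\perp$ satisfies
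$$\sum_i|v_i(z)|^2\ge9m/10,\qquad|z|=1.\tag{12}$$

*Step 2: two determinants.* Let the columns of $H$ and $H_\perp$ be orthonormal bases of $\mathcal H_b$ and $\mathcal H_b^\perp$. For $\beta\in\mathbb R^n$, put
$$f=\beta^\top\phi,\qquad\Sigma=I+L_{zf}L_{zf}^\top,\qquad\ell(\beta)=\int\log(1+|f|^2).$$
We claim that
$$\log\det\Sigma\le m\,\ell(\beta),\qquad\log\det(H_\perp^\top\Sigma H_\perp)\ge\tfrac9{10}m\,\ell(\beta).\tag{13}$$

For the first bound, let $h$ be the stable minimum-phase spectral factor of $(1+|f|^2)^{-1}$, so that $h(0)^2=\exp(-\ell(\beta))$. By (10),
$$L_h\Sigma L_h^\top=L_hL_h^\top+L_{zhf}L_{zhf}^\top\preceq I.$$
Taking determinants gives the bound.

For the second, note that the stationary vector $((zfe)_t)_{t=1}^m$ equals
$$L_{zf}\mathbf e+\sum_{l\ge0}e_{-l}\,(f_{l+t-1})_{t=1}^m.$$
The sum lies in $\mathcal H_b$, because $R^lf\in\mathcal F_b$. Computing variances, we get $v^\top\Sigma v=\int|v|^2(1+|f|^2)$ for $v\perp\mathcal H_b$. Choose $\{v_i\}$ to diagonalize this form. Jensen's inequality gives
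$$\log(v_i^\top\Sigma v_i)\ge\int|v_i|^2\log(1+|f|^2).$$
Summing over $i$ and using (12) proves (13).

*Step 3: a mixture with respect to Lebesgue measure.* Let $X=[L_{z\phi_1}\mathbf e\ \cdots\ L_{z\phi_n}\mathbf e]$. For $\alpha,\beta\in\mathbb R^n$, put $x=H\alpha+X\beta$. Since $x_t$ depends only on $e_1,\dots,e_{t-1}$, successive conditioning gives $\mathbb E\exp(\eta^\top x-\frac12\|x\|_2^2)=1$. By Cauchy–Schwarz,
$$\mathbb E\exp\big(\tfrac12\eta^\top x-\tfrac12\|x\|_2^2\big)\le\big(\mathbb E\exp(-\tfrac12\|x\|_2^2)\big)^{1/2}=\frac{\exp(-\frac14\alpha^\top H^\top\Sigma^{-1}H\alpha)}{(\det\Sigma)^{1/4}}.\tag{14}$$

The Schur complement formula gives $\det(H^\top\Sigma^{-1}H)=\det(H_\perp^\top\Sigma H_\perp)/\det\Sigma$. By (13), the integral over $\alpha$ of the right side of (14) is therefore
$$(4\pi)^{n/2}(\det\Sigma)^{1/4}\det(H_\perp^\top\Sigma H_\perp)^{-1/2}\le(4\pi)^{n/2}\exp(-m\ell(\beta)/5).$$

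Let $z$ be uniform on the circle, and let $\rho$ equal $\sqrt2\operatorname{Re}\phi(z)$ or $\sqrt2\operatorname{Im}\phi(z)$ with equal probability. Then $\mathbb E\rho\rho^\top=I$ and $\|\rho\|_2^2\le m/10$. By concavity of the logarithm, $\ell(\beta)\ge\mathbb E\log(1+(\beta^\top\rho)^2)$. So (2) gives
$$\int_{\mathbb R^n}\exp(-m\ell(\beta)/5)\,d\beta\le(5\pi^2/m)^{n/2}.$$

On the left side of (14), we integrate over $(\alpha,\beta)$ inside the expectation, using Tonelli's theorem. The integral equals $(2\pi)^n(\det\mathcal W)^{-1/2}\exp(\|P_b\eta\|_2^2/8)$, where $\mathcal W=[H\ X]^\top[H\ X]$. It is almost surely finite, so $\mathcal W$ is almost surely nonsingular. Since $\det\mathcal W\le\det X^\top X$, we obtain
$$\mathbb E\Big[\det(X^\top X/m)^{-1/2}\exp(\|P_b\eta\|_2^2/8)\Big]\le(5\pi)^{n/2}.\tag{15}$$

*Step 4: removing the determinant.* Write $\operatorname{tr}(X^\top X)/(2m)=\mathbf e^\top G\mathbf e$, where $G=(2m)^{-1}\sum_kL_{z\phi_k}^\top L_{z\phi_k}$. Then $\operatorname{tr}G\le n/2$, and (10) gives $0\preceq G\preceq I/40$. By the inequality $\log x\le x-1$ and Fact C.1,
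$$\mathbb E\det(X^\top X/m)^{1/2}\le\mathbb E\exp(\mathbf e^\top G\mathbf e-n/2)\le\exp(n/2).$$
Combining this with (15) by Cauchy–Schwarz gives $\mathbb E\exp(\|P_b\eta\|_2^2/16)\le(5\pi\mathrm e)^{n/4}\le\exp(n)$. ∎

The next lemma shows that a small total displacement of the poles is enough to meet the hypothesis of Lemma 9.

**Lemma 10.** *For every $\Lambda\ge16n$ there are $\epsilon_1,\dots,\epsilon_n\ge0$ such that $b=\prod_l(1-\mathrm e^{-\epsilon_l}\lambda_lz)$ is real, $\tau_b\le\Lambda$ on the unit circle, and*
$$\sum_l\epsilon_l\le\frac{512\,n\log M}\Lambda.$$

**Proof.** For $x>0$, the Poisson kernel has the expansion $p(\mathrm e^{-x+i\omega})=\sum_{k\in\mathbb Z}2x/(x^2+(\omega+2\pi k)^2)$. Comparing terms shows that, for $|\zeta|<1$, $\epsilon\ge0$ and $0<s\le1$,
$$s\,p(\mathrm e^{-\epsilon}\zeta)\le p(\mathrm e^{-s\epsilon}\zeta)\le s^{-1}p(\mathrm e^{-\epsilon}\zeta).\tag{16}$$
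It therefore suffices to treat $\Lambda=16n$. The general case follows by multiplying every $\epsilon_l$ by $16n/\Lambda$.

Put $\mu_l=\mathrm e^{-\epsilon_l}\lambda_l$. Among vectors $\epsilon\ge0$ that take equal values on conjugate pairs, minimize
$$\Psi(\epsilon)=\Psi_0(\epsilon)+3n\sum_l\epsilon_l,\qquad\Psi_0(\epsilon)=-\sum_{l,k}\log|1-\mu_l\mu_k|=\sum_{r\ge1}\frac1r\Big(\sum_l\mu_l^r\Big)^2.$$
The power sums are real, so $\Psi_0\ge0$ and a minimizer exists. From
$$\frac d{dx}\log|1-\mathrm e^{-x}\zeta|=\tfrac12\big(p(\mathrm e^{-x}\zeta)-1\big)\tag{17}$$
we get $\partial\Psi/\partial\epsilon_l=4n-\tau_b(\mu_l)$. These derivatives agree on conjugate pairs. Hence the minimizer satisfies
$$\tau_b(\mu_l)\le4n,\quad\text{with equality if }\epsilon_l>0.\tag{18}$$

Let $|z|=1$, and let $\mu_l$ be a point of $\{\mu_k\}$ nearest to $z$. This set is closed under conjugation, so $|z-\mu_l|\le|z-\bar\mu_k|=|1-\mu_kz|$ for all $k$. Thus $|1-\mu_k\mu_l|\le2|1-\mu_kz|$, which implies $p(\mu_kz)\le4p(\mu_k\mu_l)$. Summing over $k$ gives $\tau_b(z)\le16n$.

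It remains to bound $\sum_l\epsilon_l$. By (17), the lower bound in (16), and (18),
$$-\sum_k\log|a(\mu_k)|=\Psi_0(\epsilon)+\frac12\sum_l\int_0^{\epsilon_l}\big(\tau_b(\mathrm e^{-x}\lambda_l)-n\big)\,dx\ge\frac n2\sum_l\epsilon_l.$$
On the other hand, $U=\log M-\log|a|$ is harmonic and nonnegative on the closed disk, with $U(0)=\log M$. Poisson's formula gives
$$-\sum_k\log|a(\mu_k)|\le\sum_kU(\mu_k)=\int U(z)\,\tau_b(\bar z)\le16n\log M.$$
Hence $\sum_l\epsilon_l\le32\log M$. ∎

**Proof of Lemma 5.** If $m<320n$, then $Q\le\|\eta\|_2^2$ and Fact C.1 give $\mathbb E\exp(Q/64)\le\exp(10n)$, which suffices. Otherwise, take $b$ from Lemma 10 with $\Lambda=m/20$, and set
$$h=\exp\Big(-\tfrac12\sum_l\epsilon_l\Big)\,\frac ab.$$
For $0<r\le1$ and $|\zeta|\le1$, we have $|1-r\zeta|^2-r|1-\zeta|^2=(1-r)(1-r|\zeta|^2)\ge0$. Hence $|h|\le1$ on the circle, and $\|L_h\|\le1$.

Since $L_h\mathcal K_a=\mathcal K_b$, it follows that $\operatorname{dist}(L_h\eta,\mathcal K_b)\le\operatorname{dist}(\eta,\mathcal K_a)$. Put $G=2I-L_h-L_h^\top$. Then
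$$\begin{aligned}
\|P_a\eta\|_2^2&\le\|\eta\|_2^2-\|L_h\eta\|_2^2+\|P_bL_h\eta\|_2^2\\
&\le2\big(\|\eta\|_2^2-\|L_h\eta\|_2^2+\|\eta-L_h\eta\|_2^2\big)+2\|P_b\eta\|_2^2\\
&=2\eta^\top G\eta+2\|P_b\eta\|_2^2.
\end{aligned}$$
Here $0\preceq G\preceq4I$, and $\operatorname{tr}G=2m(1-h(0))\le m\sum_l\epsilon_l\le10240\,n\log M$. By (11), Cauchy–Schwarz, Fact C.1 and Lemma 9,
$$\mathbb E\exp(Q/64)\le\exp\big(\operatorname{tr}G/16+n/2\big)\le(2M)^{640n}.\qquad∎$$

## 7. Discussion and conclusions

We have shown that, in each fixed direction, the least squares error of a stationary Gaussian AR($n$) process is Gaussian with its asymptotic variance, up to a remainder of order $1/N$ that is uniform over the stability region. Slow poles require no additional burn-in. The reason is identity (5): however large the regressors are, multiplying them by $\Gamma^{-1}$ produces short combinations of forward and backward white noise.

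The result has limitations. The universal constants are large, and we have not optimized them. Proposition 8 establishes sharpness in the worst case, not for each pair $(\theta^0,w)$. In particular, we do not claim that the dependence on $M$ and $\|w\|_1$ is optimal, and $M$ can be exponential in $n$ when many poles cluster. We also do not know whether the $\log n$ in the sample size condition is needed. Finally, the proof uses time reversibility, so non-Gaussian noise and exogenous inputs would require further ideas.

## Appendix A. Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** Let $x'_t=x_t\mathbf 1_{\{1\le t\le m\}}$, and define $X'_t$ from $x'$ as $X_t$ is defined from $x$. The matrix $R'=\sum_{t\in\mathbb Z}X'_tX_t'^\top$ is Toeplitz.

At frequency $\omega$, the symbol of $R'-\mathbb ER'$ is a centered quadratic form in $x_1,\dots,x_m$, with matrix $G_{st}=\cos(\omega(s-t))\mathbf 1_{\{|s-t|<n\}}$. We have $\|G\|\le2n$ and $\|G\|_F^2\le2mn$. Facts C.1 and C.4, with a union bound over $8n$ frequencies, give the claimed estimate for $\|R'-\mathbb ER'\|$ with probability at least $1-\delta/2$.

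Next,
$$R-R'=\sum_{t=1}^nX_tX_t^\top-\sum_{t=1}^nX'_tX_t'^\top-\sum_{t=m+1}^{m+n}X'_tX_t'^\top.$$
Each sum has expectation of norm at most $Kn$. Each also has the form $B^\top B$, with $B$ an $n\times n$ Toeplitz matrix. At a fixed frequency, the real and imaginary parts of the symbol of $B$ are centered Gaussian with variance at most $2Kn$. By Fact C.4 and a union bound, all three matrices satisfy $\|B\|^2\le CKn\log(2n/\delta)$ with probability at least $1-\delta/2$. Adding the estimates proves the lemma. ∎

**Proof of Lemma 4.** Denote the right side of (5) by $\xi_t$. Then $\xi=z^k\chi(z)y$, where
$$\chi(z)=a_{<k}(z^{-1})a(z)-a_{>n-k}(z)a(z^{-1})=a_{\le n-k}(z)a(z^{-1})-a_{\ge k}(z^{-1})a(z).$$
The first expression has no power below $z^{1-k}$, and the second has none above $z^{n-k}$. Hence $\xi_t=\gamma^\top Y_{t-1}$ for some $\gamma\in\mathbb R^n$.

Write $1/a=\sum_{r\ge0}\psi_rz^r$, and put $\psi_r=0$ for $r<0$. The backward innovations in (5) have indices below $t-n$, so they are independent of $Y_{t-1}$. For $1\le l\le n$, it follows that
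$$\mathbb E\,\xi_ty_{t-l}=\sum_{i<k}a_i\psi_{k-l-i}=\mathbf 1_{\{l=k\}}.$$
Thus $\Gamma\gamma$ is the $k$th unit vector, which proves (5). ∎

## Appendix B. On the decay rate and sharpness of the bound

**Proof of Corollary 7.** Let $\delta$ be the right side of the claimed bound. We may assume $\delta<1$. Then $T\ge C_0n\log(2n/\delta)$, and $\log(2/\delta)\le x:=T\varepsilon^2/(2v_w+2K\varepsilon)$. With $r=K\varepsilon/(v_w+K\varepsilon)$,
$$\sqrt{2v_wx/T}+Kx/T=\varepsilon\big(\sqrt{1-r}+r/2\big)\le\varepsilon.$$
The claim follows from (8). ∎

**Proof of Proposition 8.** *Part 1.* The effect comes from the bias of least squares, which Shaman and Stine (1988) computed for fixed $n$. We give a direct argument for growing $n$.

Here $\Gamma=\frac43I$, and Lemma 3 with $K=4$ gives $\|V/T-\Gamma\|\to0$ in probability. Put $\Delta=\hat\theta_N-\theta^0$, $S=Y^\top E$ and $R=\frac34Vw-Tw$. We have $\mathbb E\|S\|_2^2=\frac43nT$. Also $\mathbb E\|R\|_2^2\le CnT$, since $\mathbb ER=0$ and each entry of $V$ has variance at most $CT$ by Fact C.1. Therefore $\|\Delta-\frac3{4T}S\|_2=o_{\mathbb P}(\sqrt{n/T})$, and
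$$Tw^\top\Delta=\tfrac34w^\top S-R^\top\Delta=F+o_{\mathbb P}(n),\qquad F:=\tfrac34w^\top S-\tfrac3{4T}R^\top S.$$

Now $\mathbb ER_kS_k=\frac34\sum_{t,s\in\mathcal I}\mathbb E[y_{t-n}y_{t-k}e_sy_{s-k}]$. All covariances involved are nonnegative, so every term in the Gaussian fourth-moment formula is nonnegative. Keep only $s=t-n$ and the pairing
$$\mathbb E[y_{t-n}e_{t-n}]\;\mathbb E[y_{t-k}y_{t-n-k}]=\tfrac23.$$
This gives $\mathbb ER_kS_k\ge(T-n)/2$. Hence $\mathbb EF\le-\frac38n(1-n/T)$, which is eventually at most $-n/3$.

Since $F$ is a polynomial of degree four in Gaussian variables, Fact C.2 and the Paley–Zygmund inequality give $\mathbb P(|F|\ge n/6)\ge\frac9{16}\cdot9^{-4}$. The claim follows.

*Part 2.* Let $\mathbb P'$ be the law of the data under $\theta'=1-(1+x)/T$. By (8), $|\hat\theta_N-\theta'|\le C\sqrt x/T$ with $\mathbb P'$-probability at least $1/2$. For $x$ above a universal constant, this event implies $|\hat\theta_N-\theta^0|\ge x/(2T)$.

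Let $r=(1-(\theta^0)^2)/(1-\theta'^2)$, which lies in $[1/(1+x),1]$. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P'\|\mathbb P)=\frac{r-1-\log r}2+\frac{T(x/T)^2}{2(1-\theta'^2)}\le x.$$
Fact C.5 completes the proof.

*Part 3.* Take $\theta^0=0$ and $w=[1\ \cdots\ 1]^\top$. Fix $s\ge1$, let $k=\lfloor n/2\rfloor\ge2s$, and put
$$F(z)=\frac2k\sum_{l=1}^k\Big(1-\frac l{k+1}\Big)z^l,\qquad a'=(1+sF)^2.$$
Then $F(1)=1$. On the circle, $1+k\operatorname{Re}F$ is the Fejér kernel, which is nonnegative. So $\operatorname{Re}(1+sF)\ge1/2$ on the closed disk, and $a'$ defines a stable AR($n$) process. Let $\mathbb P'$ be the law of its data.

Summation by parts gives $|F(\mathrm e^{i\omega})|\le C/(n|\omega|)$ for $|\omega|\le\pi$. Since $|1/a'-1|\le3\min\{3,2s|F|\}$, we get $\int|1/a'-1|^2\le Cs/n$. For fixed $n$ and $T\to\infty$,
$$\mathrm{KL}(\mathbb P'\|\mathbb P)=\frac T2\int|1/a'-1|^2+O(1).$$

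Under $\mathbb P'$, the quantity $|w^\top\hat\theta_N|$ converges in probability to $a'(1)-1>s^2$. By Fact C.5, there is a universal $C_2$ such that, for all large $T$,
$$\mathbb P(|w^\top\hat\theta_N|\ge s^2)>\delta:=2\exp(-C_2sT/n).$$
For this $\delta$, the radius in (8) tends to $\sqrt{2C_2s}+C_1C_2s$. This limit is below $s^2$ if $s$ is large in terms of $C_1$, so (8) fails. Finally, $T\ge n\log(2n/\delta)/(2C_2s)$ for large $T$. ∎

## Appendix C. Auxiliary results

**Fact C.1** (Gaussian quadratic forms; see Rudelson and Vershynin, 2013). Let $x\sim\mathcal N(0,\Sigma)$ with $\Sigma\preceq KI$, and let $G$ be symmetric. For $s>0$,
$$\mathbb P\big(|x^\top Gx-\mathbb Ex^\top Gx|>CK(\|G\|_F\sqrt s+\|G\|s)\big)\le2\exp(-s).$$
If $\Sigma=I$ and $0\preceq G\preceq I/4$, then $\mathbb E\exp(x^\top Gx)=\det(I-2G)^{-1/2}\le\exp(2\operatorname{tr}G)$.

**Fact C.2** (Gaussian concentration and hypercontractivity; Boucheron et al., 2013; Janson, 1997). If $F\ge0$ is a $K$-Lipschitz function of a standard Gaussian vector, then $\|F-(\mathbb EF^2)^{1/2}\|_{L^p}\le CK\sqrt p$ for $p\ge2$. If $F$ is a polynomial of degree at most four in jointly Gaussian variables, then $\|F\|_{L^4}\le9\|F\|_{L^2}$.

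**Fact C.3** (Burkholder–Davis–Gundy inequality; Carlen and Krée, 1991). For a continuous martingale $X$ with $X_0=0$, and for $p\ge2$, we have $\|X_1\|_{L^p}\le C\sqrt p\,\|\langle X\rangle_1^{1/2}\|_{L^p}$.

**Fact C.4** (Toeplitz matrices). The norm of $(c_{k-l})_{k,l=1}^n$ is at most the maximum modulus of its symbol $\sum_{|j|<n}c_j\mathrm e^{ij\omega}$. By Bernstein's inequality for trigonometric polynomials, this maximum is at most twice the maximum over $8n$ equally spaced frequencies.

**Fact C.5** (Change of measure). The data processing inequality gives $\mathbb P'(A)\log(1/\mathbb P(A))\le\mathrm{KL}(\mathbb P'\|\mathbb P)+\log2$ for every event $A$. In particular, $\mathbb P'(A)\ge1/2$ implies $\mathbb P(A)\ge\frac14\exp(-2\,\mathrm{KL}(\mathbb P'\|\mathbb P))$.
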